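# The Cost of Training a Model Cascade with Unknown Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exploratory machine learning, a hidden class is recorded under the labels of known classes, and a cascade of kernel rejection models is trained to recover it. This paper asks how hard that training is when some cascade is exactly correct. For $L\ge2$ layers with unit margin and norm $\Lambda\ge\mathrm{poly}(L)$, we show that the statistical query complexity of accurate learning is $\Lambda^{\Theta(L\log L\log\Lambda)}$. In particular, two layers already have superpolynomial cost. Rarity of the hidden class does not remove the difficulty. When it holds 1% of the data, a learner of cost $\Lambda^{o(\log\Lambda/\log\log\Lambda)}$ can be forced to err on 49% of the instances and to choose among the candidate features essentially at random. All labels of known classes are correct, and the only noise is a fair coin on the hidden class.

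## 1. Introduction

We study the computation needed to recover a class that the training labels never mention. Suppose a clinic records every patient under one of two diagnoses, while a few patients have a third disease and receive either diagnosis at random. Suppose also that a perfect two-step protocol exists. Routine measurements settle some patients, one further test settles all remaining patients with a known disease, and those left over have the third disease. Can this protocol be learned efficiently from the records?

Zhao, Shan, Zhang and Zhou [1] introduced *exploratory machine learning* (ExML) for such data. Their learner buys candidate features and arranges rejection models in a *model cascade*, whose final rejections are declared hidden. Their risk bounds depend polynomially on the norm $\Lambda$ of the kernel models. However, they include the approximation error of a convex surrogate, which need not vanish when the model is correct. They also concern a single layer, so the cost of depth is left open.

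We determine that cost in the statistical query (SQ) model, up to a constant factor in the exponent. Earlier SQ lower bounds for intersections of halfspaces are polynomial when the number of halfspaces is fixed [2, 3]. The known quasi-polynomial bound for two large-margin halfspaces covers only correlational queries, and general queries solve its hard instances efficiently [4]. Our bound covers general queries, starts at two layers, and is tight in both depth and norm.

## 2. Realizable ExML: A New Question

### 2.1. The Role of the Hidden Class

Fair coins average to zero, so a hidden class does not change the correlation between the label and any function of the features. It does change the distribution of the features. A learner facing uninformative correlations would normally turn to that distribution for clues. We show that a hidden class can erase the clues while remaining exactly the set that the cascade rejects.

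### 2.2. Problem Formulation

**Training Data.** An instance $x=(\hat x,z_1,\dots,z_K)$ consists of observed features and $K$ candidate features. Candidates may be vectors, as in the experiments of [1]. The true class is $y\in\{-1,0,1\}$, where $0$ denotes the hidden class. The recorded label $\hat y$ equals $y$ if $y\neq0$ and is an independent uniform sign otherwise.

**Model Cascade.** Layer $1$ reads $\hat x$, and layer $l\ge2$ reads $(\hat x,z_{i_l})$. Layer $l$ has a predictor $h_l$ and a gate $g_l$ in the RKHS of a known kernel $\kappa_l$ with $\kappa_l(x,x)\le1$. The cascade outputs $\operatorname{sign}h_l$ at the first layer with $g_l>0$, and outputs $0$ if there is none.

A distribution is *$(L,\Lambda)$-realizable* if some $L$-layer cascade with all norms at most $\Lambda$ almost surely outputs $y$, with $|g_l|\ge1$ at every layer reached and $|h_l|\ge1$ at the accepting layer.

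**Cost.** An SQ learner [5] submits functions $\phi(x,\hat y)\in[-1,1]$ and receives their expectations up to an adversarial error, called the tolerance. It has *cost* $Q$ if it makes at most $Q$ queries of tolerance at least $1/Q$. Queries may be adaptive and may read all candidates.

**Testing Stage.** The learner may output any classifier $f$. We measure the expectation of $\operatorname{err}(f)=\Pr[f(x)\ne y]$.

**Remark 1 (Rejection risk).** For $\theta\in(0,1/2)$, the risk in [1] is $R(f)=\Pr[f=-\hat y]+\theta\Pr[f=0]$. Checking the cases gives
$$\min\{\theta,\tfrac12-\theta\}\operatorname{err}(f)\le R(f)-\theta\Pr[y=0]\le\operatorname{err}(f).$$
Our results therefore apply to excess rejection risk as well.

## 3. A Perceptron Approach

Let $r(x)=\mathbb E[\hat y\mid x]$, and suppose $r$ takes values among known levels $-1=\rho_0<\dots<\rho_J=1$. In the setting above, the levels are $-1,0,1$ and $r=y$.

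### 3.1. Kernel Lifting

For a choice of $(i_2,\dots,i_L)$, let $\Phi$ be the feature map of $\bar\kappa^N$, where $\bar\kappa=(1+\sum_l\kappa_l)/(L+1)$ and $N$ is given by Lemma 1. We write $w(x)=\langle w,\Phi(x)\rangle$.

### 3.2. Level Updates

**Algorithm 1.** Start with $w_1=\dots=w_J=0$. For each of $n$ fresh samples $(x,\hat y)$:

1. Let $j$ be the largest index with $w_j(x)\ge0$, or $0$ if there is none. Predict $\hat r(x)=\rho_j$.
2. Choose a probability vector $a$ on $\{1,\dots,J\}$. If $j=0$, put $a_1=1$. If $j=J$, put $a_J=1$. Otherwise support it on $\{j,j+1\}$ so that $\sum_i a_iw_i(x)=0$.
3. Add $V_i=a_i(\hat y-\rho_j)\Phi(x)$ to each $w_i$.

Return the predictor $\hat r$ of a uniformly random round.

### 3.3. Feature Exploration

Run Algorithm 1 for each of the $K^{L-1}$ choices of candidates, and keep the predictor with the smallest validation squared loss. Output $\hat r(x)$ when it is $\pm1$, and the hidden class otherwise.

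## 4. Theoretical Analysis

We first bound the cost of this approach and then show that no SQ learner does substantially better. Logarithms are natural unless marked. All proofs are in Appendix A.

### 4.1. Upper Bound

A *margin tree* is a binary decision tree in which each node $v$ tests the sign of a function $f_v$. Each $f_v$ has norm at most $\Lambda$ in one of the $L$ spaces, and $|f_v|\ge1$ on almost all instances reaching $v$. A realizable cascade is a margin tree with $2L$ tests.

**Lemma 1 (Kernel lifting).** *Let $\Lambda\ge\max\{L,2\}$, and let $r$ be constant on each leaf of a margin tree with $S\ge2$ tests. For some $N=O(S\log S\log\Lambda)$, the RKHS of $\bar\kappa^N$ contains $w_1^*,\dots,w_J^*$ of norm $\Lambda^{O(N)}$ such that, almost surely,*
$$w_j^*(x)\ge1\ \text{ if } r(x)\ge\rho_j,\qquad w_j^*(x)\le-1\ \text{ otherwise}.\tag{1}$$

**Lemma 2 (Level updates).** *If (1) holds and $\sum_j\|w_j^*\|^2\le U^2$, then Algorithm 1 satisfies $\mathbb E|r-\hat r|\le2U/\sqrt n$. An SQ learner attains $\mathbb E|r-\hat r|\le\varepsilon$ at cost $\mathrm{poly}(J,U,1/\varepsilon)$.*

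**Theorem 1 (Learning a cascade).** *For $2\le L\le\Lambda$, every $(L,\Lambda)$-realizable distribution can be learned to expected error $\varepsilon$ with*
$$\mathrm{poly}(K^L,1/\varepsilon)\cdot\Lambda^{O(L\log L\log\Lambda)}$$
*feature purchases, kernel evaluations and arithmetic operations. The same bound holds for the SQ cost.*

**Remark 2 (A polynomial case).** Suppose each known class is separated from all other instances, with unit margin, by one function of norm $\Lambda$. Then (1) holds without lifting, and $O(\Lambda^2/\varepsilon^2)$ samples suffice for Algorithm 1.

### 4.2. Lower Bounds

All lower bounds use the Gaussian kernel $\exp(-\|x-x'\|^2/(2d'))$, where $d'$ is the input dimension of the layer.

#### 4.2.1. Key Reduction

An *$(L,t,W)$-witness* is a finitely supported signed measure $\psi$ on $\{u\in\mathbb R^L:1\le|u_l|\le W\text{ for all }l\}$ such that:

- its total variation is $1$;
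- it is nonnegative on the positive orthant and nonpositive elsewhere;
- it integrates every polynomial of total degree at most $t$ to zero.

We turn a witness into an ExML problem. Fix $\delta\in(0,1/2]$, an integer $D\ge1$, and $\alpha\in(0,1/D)$. Put
$$k=Dt,\qquad\eta=\frac{\delta}{8L},\qquad\beta=(1-\delta)(D\alpha)^L.$$
Let $\gamma$ be the standard normal law. Define $R$ by $\gamma([-R,R])=D\alpha$, and let $\gamma_R$ be the normal density at $R$. With $C_F$ the absolute constant of Lemma 6, we require
$$C_F\,\alpha\sqrt k\le\eta\gamma_R.\tag{2}$$

**Known classes.** Split $[-R,R]$ into intervals $I_1,\dots,I_D$ of Gaussian mass $\alpha$, with midpoints $c_j$. Set
$$\mathcal N=\bigcup_j(c_j-\eta\alpha,c_j+\eta\alpha),\qquad T(v)=\frac{4W}{\eta}\prod_j\frac{v-c_j}{\alpha}.$$
Each $I_j$ has length at least $2\alpha$. Outside $\mathcal N$, the factor for the nearest midpoint therefore has modulus at least $\eta$, and the others have modulus at least $1$. Hence $|T|\ge4W$ there. Since $T$ changes sign across each component of $\mathcal N$, every $u$ with $|u|\le2W$ has exactly one preimage in each component.

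Starting from $\psi$, multiply the coordinates by independent uniform numbers in $[1,2]$. Then replace each coordinate by an independent uniform choice among its $D$ preimages. Call the resulting signed measure $\Psi$. The known instances follow $\beta|\Psi|$, with $y=1$ if all $T(v_l)>0$ and $y=-1$ otherwise.

**Hidden class.** Lemma 7 supplies a nonnegative measure $H$ on $(\mathcal N^c)^L$ such that $\beta|\Psi|+H$ has the moments of $\gamma^L$ up to degree $k$. The hidden instances follow $H$.

**Hidden directions.** Let $d\ge\max\{k^2,2\}$, and let $\hat x$ and all candidates lie in $\mathbb R^d$. Write $x^{(1)}=\hat x$ and $x^{(l)}=z_{i_l}$ for distinct $i_2,\dots,i_L$. Draw independent uniform unit vectors $s_1,\dots,s_L$. Give $v_l=s_l\cdot x^{(l)}$ and the labels the joint law above, and make all remaining coordinates independent standard normals. Finally, condition on $\|x^{(l)}\|^2\le2d$ for all $l$.

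Call the result $\mathcal D_s$. Under the reference law $\mathcal D_0$, $x$ is standard normal and $\hat y$ is an independent uniform sign.

**Lemma 3 (From witnesses to cascades).** *Assume (2), and put $\Gamma=(W/\eta)(d/\alpha)^D$. There is a constant $C$, depending only on an upper bound for $R$, such that the following hold whenever $\zeta:=\Gamma^{CL}d^{-k/8}<1$.*

*(a) Every $\mathcal D_s$ is $(L,\Gamma^C)$-realizable, and the final conditioning removes mass at most $\zeta$.*

*(b) Against a suitable oracle, a learner of cost $Q$ receives exactly the answers for $\mathcal D_0$ with probability at least $1-Q^2\zeta$. Its error, averaged over $s$, is at least $\beta/2-2Q^2\zeta$.*

#### 4.2.2. Cascades of Any Depth

**Lemma 4 (Deep witnesses).** *There is an absolute constant $L_0$ such that, for all $L\ge L_0$ and integers $m\ge\log L$, an $(L,t,e^{14m})$-witness exists with $t=\Theta(mL\log L)$ and $t\le e^{3m}$.*

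**Theorem 2 (The cost of depth).** *There are absolute constants $c,C>0$ with the following property. Let $L\ge2$, $\Lambda\ge L^C$ and $K\ge L-1$. Every SQ learner of cost at most $\Lambda^{cL\log L\log\Lambda}$ has expected error greater than $(L\log\Lambda)^{-CL}$ on some $(L,\Lambda)$-realizable distribution with $d\le\Lambda$.*

**Remark 3 (Comparison of the bounds).** For $L-1\le K\le\Lambda$ and $\varepsilon=(L\log\Lambda)^{-CL}$, the first factor in Theorem 1 is $\Lambda^{O(L)}$. The SQ complexity is therefore $\Lambda^{\Theta(L\log L\log\Lambda)}$. At fixed depth, this accuracy is only inverse polylogarithmic in $\Lambda$.

#### 4.2.3. Two Layers with a Rare Hidden Class

The instances of Theorem 2 are mostly hidden. Taking $D$ large makes the hidden class rare, at the loss of a factor $\log\log\Lambda$ in the exponent.

**Lemma 5 (Concentrated witnesses).** *For each $\delta\in(0,1/2]$ there is $q$ such that, for all $t\ge1$, some $(2,t,q^{2t})$-witness has total variation at most $\delta$ outside the points $(1,1)$ and $(1,-1)$.*

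**Theorem 3 (A rare hidden class).** *Fix $\pi\in(0,1/2)$. There is $c>0$ such that, for all large $\Lambda$ and all $K$, some prior on $(2,\Lambda)$-realizable distributions with $\Pr[y=0]\le\pi$ has the following properties.*

*(a) Together with $\hat x$, one candidate has Bayes rejection risk at most $\theta\pi$. Every other candidate has Bayes rejection risk at least $\theta(1-\pi)$.*

*(b) Every SQ learner of cost at most $\Lambda^{c\log\Lambda/\log\log\Lambda}$ has expected error at least $1/2-\pi$, and names the best candidate with probability at most $1/K+\pi$.*

This is consistent with [1], whose identification guarantees assume a gap in the surrogate risk. Theorem 3 shows that even a nearly maximal gap in the Bayes risk cannot replace that assumption for an efficient SQ learner.

A second hidden class can take the place of the second layer. Let $y=0$ now cover two hidden classes, recorded as $+1$ with probabilities $1/2$ and $1/4$. Assume that a function of norm $\Lambda$ separates them from each other with unit margin.

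**Theorem 4 (One layer, two hidden classes).** *Consider such distributions for which a single rejection model $(h,g)$ on some $(\hat x,z_i)$ is correct, with unit margin and norms at most $\Lambda$. Theorems 1 and 2 hold for this family with the bounds for $L=2$. So does the error bound of Theorem 3, with total hidden mass at most $\pi$.*

**Remark 4 (Known and unknown unknowns).** If the hidden instances in Theorem 4 were marked, two ordinary Perceptrons would learn $h$ and $g$ with $O(\Lambda^2)$ mistakes under any distribution. The superpolynomial cost there is entirely due to the mislabelling.

## 5. Related Work

**Intersections of Halfspaces.** Klivans and Servedio [6] learn intersections of $L$ large-margin halfspaces with the exponent $O(L\log L\log\Lambda)$, using rational approximation [7, 8]. Lemma 1 is their method applied to trees. General SQ lower bounds of the form $d^{\Omega(L)}$ are known for intersections of halfspaces [2] and of quadratic thresholds [3]. For two halfspaces with margin $1/\Lambda$, Diakonikolas, Ma, Ren and Tzamos [4] prove a correlational bound $d^{\Omega(\log\Lambda)}$. Our bounds use the hidden class and do not settle the noise-free problem.

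**Threshold Degree.** Witnesses are dual certificates for threshold degree. The degree in Lemma 5 is that of Sherstov's theorem for two majorities [9], which sharpens an argument of Minsky and Papert [10]. We give an explicit construction because we need to control the mass. Sherstov's composition theorem [11] determines the threshold degree of an $L$-fold conjunction up to a logarithmic factor. Lemma 4 obtains the factor $\log L$, so the construction of [8] is optimal for inputs with $1\le|u_l|\le W$ when $W\ge\mathrm{poly}(L)$. We know of no earlier proof of this.

**Learning with Label Noise.** The closest noise model is that of [12], which proves SQ hardness of multiclass linear classification when one class is labelled as a mixture of the others. That result has no margin guarantee. With a margin, a single predictor $h$ for the known classes would satisfy $\mathbb E[\hat yh]\ge\Pr[y\neq0]$ and expose a correlation. Chen, Koehler, Moitra and Yau [13] use adversarial noise rates to turn correlational lower bounds into SQ lower bounds. Our noise has a fixed rate on a region computed by the cascade. Hiding a moment-matching law in random directions is due to [14], and comb-shaped laws appear in [12, 15].

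**Calibrated Prediction.** Step 2 of Algorithm 1 chooses a mixture whose score vanishes. This idea comes from defensive forecasting [16].

## 6. Conclusion

Training a correct $L$-layer cascade in the presence of a hidden class has SQ complexity $\Lambda^{\Theta(L\log L\log\Lambda)}$. A rare hidden class already obstructs both prediction and feature exploration.

Three questions remain open. We do not know whether one layer with a single hidden class is always learnable at polynomial cost. We do not know whether the factor $\log\log\Lambda$ in Theorem 3 can be removed. Finally, our lower bounds do not cover algorithms outside the SQ model.

## Appendix A. Omitted Proofs

We state three tools, prove the theorems, and then prove the lemmas. For a measure $\mu$, we write $\mu(p)=\int p\,d\mu$.

### A.1. Useful Lemmas

**Lemma 6 (Freud [17]).** *There is an absolute constant $C_F$ such that $\gamma(|f'|)\le C_F\sqrt k\,\gamma(|f|)$ for all univariate polynomials $f$ of degree at most $k$.*

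**Lemma 7 (Moment repair).** *Assume (2). Let $A$ be a probability measure giving mass $D^{-L}$ to each cell $I_{j_1}\times\dots\times I_{j_L}$. There is a measure $0\le H\le2\gamma^L$ on $(\mathcal N^c)^L$ such that $\beta A(p)+H(p)=\gamma^L(p)$ whenever $\deg p\le k$.*

**Lemma 8 (Hidden directions, after [14]).** *Let $F(v,\hat y)$ be a bounded probability density with respect to $\gamma^L$ times a uniform sign. Suppose $F(\cdot,\pm1)-1$ are orthogonal to all polynomials of degree at most $k$. Put $G_s=F(s_1\cdot x^{(1)},\dots,s_L\cdot x^{(L)},\hat y)-1$. If $d\ge k^2$ and $|\phi|\le1$, then*
$$\mathbb E_s\big[\mathcal D_0(\phi G_s)^2\big]\le\sqrt L\,\|F\|_\infty d^{-k/4}.$$

### A.2. Proof of Theorem 1

For the correct candidates, Lemmas 1 and 2 with $S=2L$ give $\mathbb E(r-\hat r)^2\le2\mathbb E|r-\hat r|\le\varepsilon/8$ within the stated resources.

For every predictor, $\mathbb E(\hat y-\hat r)^2=\mathbb E(\hat y-r)^2+\mathbb E(r-\hat r)^2$. Validation with $O(\log(2K^L)/\varepsilon^2)$ samples, or with one query of tolerance $O(\varepsilon)$ per predictor, therefore adds at most $\varepsilon/8$ in expectation. The levels are at least $1/2$ apart, so $\operatorname{err}\le4\mathbb E(r-\hat r)^2$. ∎

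### A.3. Proof of Theorem 2

Let $m=\lfloor c_0\log\Lambda\rfloor$ for a small absolute constant $c_0$. Choosing $C$ large makes $m$ exceed $\log L$ and any required constant.

If $L\ge L_0$, take the witness of Lemma 4. Otherwise it suffices to treat $L=2$, since we can append layers that reject everything. In that case use Lemma 5 with $t=m$ and $\delta=1/2$.

Take $D=1$, $\delta=1/2$, $d=\lceil e^{6m}\rceil$ and $\alpha=c_1/(L\sqrt k)$. For small absolute $c_1$, we have $R\le1$ and (2) holds. Also $d\ge k^2$ and $d\le\Gamma=e^{O(m)}$, so the dimension and all norms are at most $\Lambda$ when $c_0$ is small. Finally,
$$\zeta\le e^{O(Lm)-3km/4}=e^{-\Omega(m^2L\log L)},\qquad\beta\ge(Lm)^{-O(L)}\ge e^{-O(Lm)}.$$
For $Q\le\zeta^{-1/4}$, Lemma 3 gives average error at least $\beta/2-2\sqrt\zeta\ge\beta/4$. ∎

### A.4. Proof of Theorem 3

Take $L=2$, $\delta=\pi/8$ and $\alpha=(1-\delta)/D$, so that $R$ depends only on $\pi$. Use Lemma 5 with $t=\lfloor c_1D\rfloor$. Since $\alpha\sqrt k\le\sqrt{c_1}$, condition (2) holds for small $c_1=c_1(\pi)\le1$.

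With $d=D^4$, we have $\Gamma=e^{O(D\log D)}$ and $\zeta=e^{-\Omega(D^2\log D)}$. Choose $D=\lfloor c_2\log\Lambda/\log\log\Lambda\rfloor$ with $c_2$ small enough that the norms are at most $\Lambda$. Choose $i_2$ uniformly from $[K]$.

Here $\beta=(1-\delta)^3\ge1-3\delta$, so the hidden mass is at most $\pi$ for large $\Lambda$. Apply Lemma 3 with $Q\le\zeta^{-1/4}$. This gives the error bound in (b). It also gives the identification bound, because the answers for $\mathcal D_0$ do not depend on $i_2$.

For (a), the correct cascade has risk $\theta\Pr[y=0]\le\theta\pi$. Every other candidate is independent of $(\hat x,\hat y)$. Writing $r_0=\mathbb E[\hat y\mid\hat x]$, its Bayes risk is
$$\mathbb E\min\{\theta,(1-|r_0|)/2\}\ge\theta(1-\mathbb E|r_0|).$$
Since $\psi(1)=0$, the signed masses at $(1,\pm1)$ sum to at most $\delta$ in modulus. The first marginal of $\psi$, and hence that of $\Psi$, thus has total variation at most $2\delta$. So $\mathbb E|r_0|\le2\delta$ before conditioning, and $\mathbb E|r_0|\le2\delta+2\zeta\le\pi$ afterwards. ∎

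### A.5. Proof of Theorem 4

The function $r$ is given by a margin tree with three tests and levels $-1,-\frac12,0,1$. Running over the $K$ candidates, the upper bound follows as in A.2.

For the lower bounds, modify the two-layer constructions of A.3 and A.4. Write $u_l=T(v_l)$ and replace $|\Psi|$ by
$$A=Z^{-1}(1+\mathbf 1[u_1<0])\,|\Psi|,$$
where $Z\in[1,1+\delta]$ normalizes the mass. All cells still have equal mass, so Lemma 7 supplies the first hidden class $H$. Declare the part of $A$ with $u_1<0$ to be the second hidden class, whose mean label is $-1/2$.

Then $\mathbb E[\hat y\,p(v)]=\beta\Psi(p)/Z$, and the density bound at most doubles. The proof of Lemma 3 therefore applies, with $\beta$ in the error bound replaced by the known mass. That mass is at least $\beta(1-\delta)/(1+\delta)$, which is at least $\beta/3$ in A.3 and at least $1-5\delta$ in A.4.

The gate $u_1(3W-u_1)$ and the predictor $u_2$ are correct with unit margin, and $-u_1(3W+u_1)$ separates the hidden classes. They are converted to RKHS functions as in A.8. ∎

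### A.6. Proof of Lemma 1

Let $b=\lceil\log_9(4S)\rceil$ and $P(t)=\prod_{i=0}^{\lceil\log_2\Lambda\rceil}(2^i+t)^{2b}$. Then $P\ge0$ and $P(t)+P(-t)\ge1$ on $\mathbb R$. For $t\in[1,\Lambda]$, all ratios $|2^i-t|/(2^i+t)$ are at most $1$, and one is at most $1/3$. Hence $P(-t)\le P(t)/(4S)$.

For $\sigma\in\{\pm1\}^S$, put $\Pi_\sigma(x)=\prod_vP(\sigma_vf_v(x))$. These weights sum to at least $1$. Draw $\sigma$ proportionally to them. Its coordinates are independent, and each test on the path of $x$ gets the wrong sign with probability at most $1/(4S)$. So $\sigma$ leads to the leaf of $x$ with probability at least $3/4$.

Let $\epsilon_j(\sigma)$ be $1$ if the leaf reached by $\sigma$ has value at least $\rho_j$, and $-1$ otherwise. Then $w_j^*=2\sum_\sigma\epsilon_j(\sigma)\Pi_\sigma$ satisfies (1).

Each $\Pi_\sigma$ is a product of $N=2bS(\lceil\log_2\Lambda\rceil+1)$ functions $2^i\pm f_v$. Each of these has $\bar\kappa$-norm at most $\sqrt{5(L+1)}\,\Lambda\le2\Lambda^2$. Norms are submultiplicative under products of kernels, so $\|w_j^*\|\le2^{S+1}(2\Lambda^2)^N$. ∎

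### A.7. Proof of Lemma 2

Step 2 ensures that $\langle w,V\rangle=(\hat y-\rho_j)\sum_ia_iw_i(x)\le0$. Also $\|V\|\le2$, so the final iterate has norm at most $2\sqrt n$.

If $r>\rho_j$, every $w_i^*$ with $a_i>0$ is at least $1$. If $r<\rho_j$, every such $w_i^*$ is at most $-1$. Thus
$$\mathbb E[\langle w^*,V\rangle\mid x,w]\ge|r(x)-\hat r(x)|.$$
Summing over rounds and applying Cauchy–Schwarz proves the first claim.

For the SQ claim we first reduce the dimension. Take independent isonormal Gaussian processes $\xi_1,\dots,\xi_M$ on the RKHS. Let $\tilde\Phi(x)$ have coordinates $\xi_i(\Phi(x))$, clipped to $[-b,b]$ with $b\ge1$ and divided by $\sqrt M$. Let $\tilde w_j^*$ have coordinates $\xi_i(w_j^*)/\sqrt M$. Then $\mathbb E\|\tilde w^*\|\le U$. Gaussian fourth moments bound the clipping bias and the variance, giving
$$\mathbb E\big|\langle\tilde w_j^*,\tilde\Phi(x)\rangle-w_j^*(x)\big|\le\sqrt3\,U(b^{-1}+M^{-1/2}).$$

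Run the algorithm with $\tilde\Phi$, replacing each update by an estimate of its mean with Euclidean error at most $1/n$. This takes $JM$ queries per round, of tolerance $1/(2bn\sqrt J)$. Steps have norm at most $3b$, so $\|w\|\le3bn$ throughout. Each round then increases $\|w\|^2$ by at most $6b+9b^2\le16b^2$. The first argument now gives
$$\mathbb E|r-\hat r|\le U\Big(\frac{4b}{\sqrt n}+\frac1n\Big)+2\sqrt3\,JU(b^{-1}+M^{-1/2}).$$
Take $b$ to be a sufficiently large integer of order $JU/\varepsilon$, with $M=b^2$ and $n=b^4$. ∎

### A.8. Proof of Lemma 3

**Moments.** Expand $v^n=\sum_{i\le n/D}p_i(v)T(v)^i$ with $\deg p_i<D$. By Newton's identities, the power sums of order less than $D$ of the roots of $T-u$ do not depend on $u$. The average of $v^n$ over these roots is therefore a polynomial in $u$ of degree at most $n/D$.

The random dilation only rescales each moment of $\psi$. It follows that $\Psi(p)=0$ for $\deg p\le Dt=k$. Before conditioning, every such $p$ satisfies
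$$\mathbb E\,p(v)=\gamma^L(p),\qquad\mathbb E[\hat y\,p(v)]=\beta\Psi(p)=0.$$
So the density $F$ of $(v,\hat y)$ meets the orthogonality condition of Lemma 8.

**Density.** After dilation, $|\psi|$ has Lebesgue density at most $1$. Hence $|\Psi|$ has density at most $(\sup_{\mathcal N}|T'|/\gamma_R)^L$ with respect to $\gamma^L$. Since
$$\sup_{\mathcal N}|T'|\le\frac{4WD}{\eta\alpha}\Big(\frac{2R}\alpha\Big)^{D-1}$$
and $H\le2\gamma^L$, we have $3L\|F\|_\infty\le\Gamma^{CL}$ for suitable $C$.

The chi-squared tail bound shows that conditioning removes mass at most $L\|F\|_\infty(2/e)^{d/2}$. As $k\le\sqrt d$, this is at most $L\|F\|_\infty d^{-k/8}\le\zeta/3$. Combining this with Lemma 8, every query satisfies
$$\mathbb E_s|\mathcal D_s(\phi)-\mathcal D_0(\phi)|\le\zeta.\tag{3}$$

**Realizability.** Put $u_l=T(s_l\cdot x^{(l)})$. Known instances have $1\le|u_l|\le2W$ for all $l$, and hidden instances have $|u_l|\ge4W$ for all $l$. The following cascade is therefore correct with unit margin:
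$$g_l=-u_l(3W+u_l),\quad h_l=-1\quad(l<L),\qquad g_L=9W^2-u_L^2,\quad h_L=u_L.$$
Multiply each function by $\exp(1-\|x\|^2/(2d'))$, where $x$ is the input of its layer. This factor is at least $1$ on the support.

For a unit vector $s$, the function $e^{-\|x\|^2/(2d')}\sum_ia_i(s\cdot x)^i$ has squared RKHS norm $\sum_ia_i^2\,i!\,(d')^i$. Our polynomials have degree at most $2D$, and the absolute coefficients of $T$ sum to at most $(4W/\eta)((1+R)/\alpha)^D$. Since $D\le d$ and $d'\le2d$, all norms are at most $\Gamma^C$. This proves (a).

**Queries.** Let the oracle answer $\mathcal D_0(\phi)$ whenever that is within tolerance. Fix the learner's randomness. Along these answers, its queries and its output $f_0$ do not depend on $s$. By (3), Markov's inequality and a union bound, all these answers are valid with probability at least $1-Q^2\zeta$.

Pointwise, $rf_0\ge\mathbf 1[y\ne0]-2\cdot\mathbf 1[f_0\ne y]$. Applying (3) to $\phi=\hat yf_0$ gives $\mathbb E_s\operatorname{err}(f_0)\ge\beta/2-\zeta$. Subtracting the failure probability proves (b). ∎

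### A.9. Proof of Lemma 4

Let $\nu$ be the largest integer for which $B=80\nu e^{6\nu}$ satisfies $B^2\le L/4$. For large $L_0$, we have $1\le\nu\le\log L$ and $\nu=\Theta(\log L)$. Put $n=8\nu m$ and $t=\lfloor L\nu m/4\rfloor$, so that $t+1\le e^{3m}$.

Write $x_a=e^{a/\nu}$. Let $X\subset[1,e^{14m}]$ consist of the *geometric nodes* $x_0,\dots,x_{n-1}$ and the *tail nodes* $x_nj^2$ for $1\le j\le t+1$. Let $Y=\{-x_0,\dots,-x_{n-1}\}$. Define measures $\lambda$ on $X$ and $\tau$ on $Y$ by
$$\lambda\{x_a\}=e^{-a^2/(2\nu)},\qquad\lambda\{x_nj^2\}=e^{-n^2/(2\nu)}j^{-2n},\qquad\tau\{-x_a\}=\lambda\{x_a\}/B.$$
Call $x_0,\dots,x_{n/2}$ *low* and the rest of $X$ *high*, and split $\lambda=\lambda_{\rm lo}+\lambda_{\rm hi}$ accordingly.

**Step 1: an interpolation bound.** We use the elementary estimates
$$\prod_{i\ge1}(1+e^{-i/\nu})\le e^\nu,\quad\prod_{i\ge1}(1-e^{-i/\nu})\ge e^{-2\nu},\quad\prod_{j\ge1}(1+j^{-2})\le4,\quad\prod_{j\ge2}(1-j^{-2})=\tfrac12,$$
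together with
$$\prod_{1\le i\le M,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(M-j)!\,(M+j)!}{2\,M!^2}\ge\frac12.$$
Write a node as $x=x_aj^2$, where $j=1$ if $a<n$. For $b<n$, these estimates give
$$\prod_{x'\in X}\Big(1+\frac{x_b}{x'}\Big)\le8e^{2\nu}e^{\frac{b(b+1)}{2\nu}},\qquad\prod_{x'\in X\setminus\{x\}}\Big|1-\frac x{x'}\Big|\ge\tfrac12e^{-4\nu}j^{2n}e^{\frac{a(a+1)}{2\nu}}.$$
Now attach arbitrary signs to the nodes of $X$, and let $\ell_x$ be the Lagrange basis polynomial of the node with modulus $x$. Then $|\ell_x(\pm x_b)|$ is at most the ratio of these two products, divided by $1+x_b/x$. Consequently,
$$\lambda\{x_b\}\,|\ell_x(\pm x_b)|\le16e^{6\nu}\,\lambda\{x\}\,e^{-|a-b|/(2\nu)}.\tag{4}$$

**Step 2: three comparisons.**

(i) *Some signed measure $\sigma$ with $|\sigma|\le\lambda$ agrees with $\tau$ up to degree $t$.* Interpolate at $X$, and sum (4) over $b$ using $\sum_be^{-|a-b|/(2\nu)}\le5\nu$.

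(ii) *If $\deg f\le t$, then $\lambda_{\rm lo}(f)\le B^2\tau(|f|)+\frac14\lambda(|f|)$.* Interpolate at $Y$ and the tail nodes, and sum (4) over $b\le n/2$. The coefficient at $-x_a$ has modulus at most $B^2\tau\{-x_a\}$. At a tail node $x$, it has modulus at most $Be^{-2m}\lambda\{x\}\le\lambda\{x\}/4$.

(iii) *Some signed measure $\omega$ with $|\omega|\le\lambda_{\rm lo}/20$ agrees with $\lambda_{\rm hi}$ up to degree $\nu m$.* Interpolate at $x_0,\dots,x_{\nu m}$. At a high point $x$, the basis polynomial of $x_a$ has modulus at most $e^{4\nu}x^{\nu m}\lambda\{x_a\}$. Every high node satisfies $x^{\nu m}\lambda\{x\}\le e^{-4\nu m^2}j^{-2}$. The resulting domination factor is at most $e^{4\nu}(4\nu m+2)e^{-4\nu m^2}\le1/20$.

**Step 3: no polynomial has the required signs.** Suppose $\deg p\le t$, with $p>0$ on $X^L$ and $p<0$ on the rest of $(X\cup Y)^L$. Normalize so that $p\lambda^{\otimes L}$ is a probability measure. Under this measure, let $N_{\rm lo}$ and $N_{\rm hi}$ count the low and high coordinates.

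By (i), $(\lambda+\tau)^{\otimes L}(p)=(\lambda+\sigma)^{\otimes L}(p)\ge0$. In the expansion of the left side, every term containing $\tau$ is negative. Keeping those with exactly one $\tau$ gives
$$\sum_{l=1}^L\big(\lambda^{\otimes(l-1)}\otimes\tau\otimes\lambda^{\otimes(L-l)}\big)(|p|)\le1.$$
Applying (ii) in each coordinate and summing yields $\mathbb EN_{\rm lo}\le B^2+L/4\le L/2$.

For complex $z$, put $\mu_z=\lambda_{\rm lo}+2\omega+z(\lambda_{\rm hi}-\omega)$ and $G(z)=\mu_z^{\otimes L}(p)$. By (iii), the moments of $\mu_z$ up to degree $\nu m$ do not depend on $z$. Each monomial of $p$ has at most $L/4$ exponents above $\nu m$, so $\deg G\le L/4$.

For $|z|\le1$, we have $|\mu_z|\le1.15\lambda$, and hence $|G(z)|\le1.15^L$. Jensen's inequality and the maximum modulus principle give
$$2^{\mathbb EN_{\rm hi}}\le\mathbb E2^{N_{\rm hi}}=G(2)\le2^{L/4}\,1.15^L<2^{L/2}.$$
Thus $\mathbb EN_{\rm lo}+\mathbb EN_{\rm hi}<L$, a contradiction.

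By Gordan's theorem of the alternative, there is a nonzero signed measure on $(X\cup Y)^L$ that has the required weak signs and annihilates all polynomials of degree at most $t$. Normalizing it gives the witness. ∎

### A.10. Proof of Lemma 5

Let $M=\lceil2/\delta\rceil$ and $q=10(M+2)$. For $0\le a,b\le t$ and $\sigma\in\{\pm1\}^2$, put $\chi_{ab}(\sigma)=\sigma_1^a\sigma_2^b$. Define $\omega_{ab}$ as follows.

| $(a,b)$ | $++$ | $+-$ | $-+$ | $--$ |
|---|---|---|---|---|
| $(0,0)$ | $M+2$ | $-M$ | $-1$ | $-1$ |
| other (even, even) | $3$ | $-1$ | $-1$ | $-1$ |
| (odd, even) | $1$ | $-3$ | $-1$ | $-1$ |
| (even, odd) | $1$ | $-1$ | $-3$ | $-1$ |
| (odd, odd) | $1$ | $-1$ | $-1$ | $-3$ |

In every case $\langle\omega_{ab},\chi_{ab}\rangle=0$, where the inner product sums over $\sigma$. For unknown numbers $\xi_{ab}$, place the signed mass
$$q^{-a^2-b^2}\big(\omega_{ab}(\sigma)+\xi_{ab}\chi_{ab}(\sigma)\big)$$
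at $(\sigma_1q^{2a},\sigma_2q^{2b})$. For $0\le i,j\le t$, the moment of $u_1^iu_2^j$ vanishes exactly when
$$4\xi_{ij}+\sum_{(a,b)\ne(i,j)}q^{-(a-i)^2-(b-j)^2}\langle\omega_{ab}+\xi_{ab}\chi_{ab},\chi_{ij}\rangle=0.$$
The weights in this sum total at most $5/q=1/(2M+4)$, and $|\langle\omega_{ab},\chi_{ij}\rangle|\le2M+4$. The system is thus strictly diagonally dominant, and its solution satisfies $\|\xi\|_\infty\le1/(4(1-5/q))\le1/2$. All signs in the table are preserved.

The points $(1,\pm1)$ carry total variation $2M+2$. All other points carry at most $3+40/q\le4$. Normalizing proves the lemma. ∎

### A.11. Proof of Lemma 7

Write $\|p\|=\gamma^L(|p|)$, and let $\operatorname{av}$ denote a Gaussian average over an interval or cell. For $v\in I_j$, the difference $f(v)-\operatorname{av}_{I_j}f$ is the Lebesgue integral of $f'$ against a function on $I_j$ bounded by $1$. Also, Lebesgue measure on $I_j$ is at most $\gamma/\gamma_R$. Applying this in every coordinate gives, for $v$ in a cell,
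$$|p(v)-\operatorname{av}p|\le\sum_{\emptyset\ne S\subseteq[L]}(\alpha/\gamma_R)^{|S|}\operatorname{av}|\partial_Sp|.$$
Let $\mathcal C=[-R,R]^L$. Integrate against $(D\alpha)^LA$, apply Lemma 6 once per derivative, and use (2):
$$\big|(D\alpha)^LA(p)-\gamma^L(p\mathbf 1_{\mathcal C})\big|\le\big((1+\eta)^L-1\big)\|p\|\le\tfrac\delta4\|p\|.\tag{5}$$

Since $\gamma(\mathcal N\cap I_j)\le\eta\alpha$, the same one-dimensional estimate gives $\gamma(|f|\mathbf 1_{\mathcal N})\le\eta(1+\eta)\gamma(|f|)$ for $\deg f\le k$. Put $\Omega=(\mathcal N^c)^L$. A union bound over coordinates gives
$$\|p\mathbf 1_{\Omega^c}\|\le\tfrac\delta4\|p\|.\tag{6}$$

Set $e_0=(1-(1-\delta)\mathbf 1_{\mathcal C})\mathbf 1_\Omega$, so that $\delta\le e_0\le1$ on $\Omega$. By (5) and (6), the linear functional
$$\mathcal E(p)=\gamma^L(p)-\beta A(p)-\gamma^L(e_0p)$$
satisfies $|\mathcal E(p)|\le\frac\delta2\|p\|\le\delta\|p\mathbf 1_\Omega\|$ on polynomials of degree at most $k$. By Hahn–Banach, $\mathcal E(p)=\gamma^L(e_1p)$ for some $e_1$ supported on $\Omega$ with $|e_1|\le\delta$. Take $H=(e_0+e_1)\gamma^L$. ∎

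### A.12. Proof of Lemma 8

Work in $L^2(\mathcal D_0)$. Put $a(s)=\langle\phi,G_s\rangle$, and let $s'$ be an independent copy of $s$. Two applications of Cauchy–Schwarz give
$$\mathbb Ea^2\le\|\mathbb E_s[a(s)G_s]\|\le(\mathbb Ea^2)^{1/2}\big(\mathbb E\langle G_s,G_{s'}\rangle^2\big)^{1/4}.$$
Hence $\mathbb Ea^2\le(\mathbb E\langle G_s,G_{s'}\rangle^2)^{1/2}$.

The Hermite expansion of $F-1$ has only terms of total degree above $k$, and $\|F-1\|_2^2\le\|F\|_\infty$. Therefore
$$|\langle G_s,G_{s'}\rangle|\le\|F\|_\infty\max_l|s_l\cdot s_l'|^k.$$
Finally, $\mathbb E(s_l\cdot s_l')^{2k}\le(2k-1)!!/d^k\le(k/d)^k\le d^{-k/2}$. Bounding the maximum by a sum over $l$ completes the proof. ∎
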